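# Shocks and anomalous dissipation in the continuous-time limit of FISTA for the one-dimensional total variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The monotone inclusion $\ddot u+\frac bt\dot u+\partial F(u)\ni0$ is the standard continuous model of FISTA. We prove that this model fails when $F$ is the total variation on $(0,1)$, alone or with a smoothing data term such as that of deblurring. Starting at rest from a $C^1$ signal with a strict local extremum, the inclusion has no strong solution on any time interval. From the same signals, FISTA loses an amount of energy that is not due to friction and does not vanish with the step.

For $C^2$ signals with nondegenerate critical points and zero slope at both ends, we determine the actual limit of FISTA for short times. It contains shocks. Without data term, and for an explicit class of increasing signals, we determine the limit for all times. For $b\le3$ its optimal decay exponent is again $2b/3$.

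## 1. Setting

Let $H=L^2(0,1)$, let $J(u)=|Du|(0,1)$ be the total variation, and let $b>0$. For $F=f+J$ and $u_0\in BV(0,1)$, we compare the inclusion

$$\ddot u(t)+\frac bt\dot u(t)+\partial F(u(t))\ni0,\qquad u(0)=u_0,\quad \dot u(0)=0,\tag{1}$$

with the algorithm FISTA of Beck and Teboulle [4], run with step $h^2$ from $u_{-1}=u_0$:

$$y_n=u_n+a_n(u_n-u_{n-1}),\qquad u_{n+1}=\operatorname{prox}_{h^2J}\big(y_n-h^2\nabla f(y_n)\big),\qquad a_n=\frac n{n+b}.\tag{2}$$

Throughout, $f\ge0$ is convex, and $\nabla f$ is $L$-Lipschitz on $H$ and maps bounded subsets of $H$ to bounded subsets of $W^{1,\infty}(0,1)$. This covers $f=0$, as well as least squares deblurring with a Lipschitz kernel, one of the problems for which FISTA was designed [5]. We assume $h\le1$ and $Lh^2\le\frac12$. We write $t_n=nh$ and $v_n=(u_n-u_{n-1})/h$.

The model (1) goes back to Su, Boyd and Candès [15] for smooth $F$. In finite dimension, second order inclusions with a convex potential were solved by Schatzman [14], and (1) was studied by Apidopoulos, Aujol and Dossal [1]. For $b\le3$ the values decay like $O(t^{-2b/3})$ [1, 2]. Aujol and Dossal [3] showed that this decay is attained by the absolute value, using an exact energy identity for one-homogeneous functions. The total variation is the main one-homogeneous function of imaging, so it is natural to ask whether this picture still describes FISTA there.

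A *solution* of (1) on $[0,T]$ is a curve $u\in W^{2,1}(0,T;H)$ with $\dot u/t\in L^1(0,T;H)$ that has the prescribed initial data and satisfies the inclusion almost everywhere. Along a solution, energy is lost only by friction:

$$F(u_0)-F(u(T))-\frac12\|\dot u(T)\|^2-\int_0^T\frac bt\|\dot u\|^2\,dt=0.\tag{3}$$

The counterpart of the left-hand side for FISTA is

$$D_N:=F(u_0)-F(u_N)-\frac12\|v_N\|^2-\frac12\sum_{n<N}(1-a_n^2)\|v_n\|^2 .$$

We use the following assumption.

**(A)** $u_0\in C^1([0,1])$, and either $u_0$ has a strict local extremum in $[0,1]$, or $f=0$ and $u_0$ is not constant.

Given $c>0$ and $\eta\ge0$, we say that $z$ *has slope $c$ at resolution $\eta$* on an open interval $I$ if

$$z(x')-z(x)\ge c\,(x'-x-\eta)_+\quad\text{for all }x<x'\text{ in }I,$$

or if the same holds for $-z$. Averaging a function with $z'\ge c$ over pixels of size $\eta$ gives an example.

**Theorem 1.**

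1. *Under (A), $\ \liminf_{h\to0}D_{\lfloor T/h\rfloor}>0$ for every $T>0$.*
2. *Let $f=0$, and let $u_0$ have slope $c$ at resolution $\eta$ on $I$. If $N\geq1$ and $t_N^2\ge(b+1)J(u_0)$, then*
$$D_N\ \ge\ \frac{c^2\,(|I|-2N\eta)_+^3}{24\,t_N^2}.$$

The second point applies to sampled signals. It gives a loss of order one as soon as the pixel size is small compared with $h$.

**Theorem 2.**

1. *Under (A), the inclusion (1) has no solution on $[0,T]$, for any $T>0$.*
2. *Let $f=0$, and let $u_0$ have slope $c$ at resolution $0$ on some interval. Then (1) has no solution on $[0,T]$ when $T^2>(b+1)J(u_0)$.*

**Corollary.** *Let $f=0$ and let $u_0$ be piecewise $C^1$, with finitely many pieces. The following are equivalent: (i) $u_0$ is a step function; (ii) (1) has a solution on $[0,+\infty)$; (iii) $D_{\lfloor T/h\rfloor}\to0$ as $h\to0$, for every $T$.*

The next two results say what FISTA does instead. Set $\tau(t)=\frac{t^2}{2(b+1)}$.

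**Theorem 3.** *Let $u_0\in C^2([0,1])$ satisfy $u_0'(0)=u_0'(1)=0$, and $u_0''\ne0$ wherever $u_0'=0$. There is $T>0$ such that $\max_{t_n\le T}\|u_n-u(t_n)\|\to0$ as $h\to0$, where $u$ is uniquely defined by*

$$u(t)=\operatorname{prox}_{\tau(t)J}\big(w(t)\big),\qquad \ddot w+\frac bt\dot w+\nabla f(u)=0,\qquad w(0)=u_0,\quad\dot w(0)=0.\tag{4}$$

As the proof shows, $u(t)$ is obtained from $w(t)$ by replacing each extremum with a plateau. The plateaus grow, and the velocity jumps at their moving ends. These are shocks, and they prevent $\ddot u(t)$ from belonging to $H$.

For the global result, let $u_0\in C^1([0,1])$ satisfy $u_0'>0$ on $(0,1)$, and normalize its mean to zero. Let $m$ be its zero and set

$$A=\int_m^1u_0,\qquad \chi=-\frac1m\mathbf 1_{(0,m)}+\frac1{1-m}\mathbf 1_{(m,1)} .$$

We assume

$$\begin{aligned}\int_0^xs\,u_0'(s)\,ds&\le(b+1)\,x^2\,u_0'(x)&&\text{for }0<x\le m,\\ \int_x^1(1-s)\,u_0'(s)\,ds&\le(b+1)(1-x)^2\,u_0'(x)&&\text{for }m\le x<1.\end{aligned}\tag{5}$$

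This holds if $\max u_0'\le2(b+1)\min u_0'$. It also holds if $u_0$ is convex on $(0,m)$ and concave on $(m,1)$, as is $-\cos\pi x$.

**Theorem 4.** *Let $f=0$ and let $u_0$ be as above, satisfying (5). Let $T_*$ be defined by $\tau(T_*)=A$, and let $r$ be the solution of the scalar inclusion $\ddot r+\frac bt\dot r+\partial|r|\ni0$ with $r(0)=A$, $\dot r(0)=0$. As $h\to0$, FISTA converges in $H$, locally uniformly in time, to*

$$u(t)=\begin{cases}\operatorname{prox}_{\tau(t)J}(u_0)&\text{if }t\le T_*,\\ r(t)\,\chi&\text{if }t\ge T_*.\end{cases}$$

*If $b\le3$, then $0<\limsup_{t\to\infty}t^{2b/3}J(u(t))<\infty$.*

Thus FISTA first flattens the signal. It then creates a jump that was absent from the data, and oscillates exactly like the scalar solution of [3]. For $b=3$, the energy $t^2J(u)+\frac12\|2u+t\dot u\|^2$ of [3] is constant along solutions of (1). Along the limit of FISTA it falls from $2\|u_0\|^2$ to $2\|A\chi\|^2$, where $A\chi$ is the orthogonal projection of $u_0$ on $\mathbb R\chi$.

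The closest earlier results concern wave equations. Formally, (1) is a damped version of $u_{tt}=(\operatorname{sign}u_x)_x$. When the sign is replaced by a smooth, strictly increasing and suitably nonlinear function, classical solutions break down (Lax [12]) and the undamped implicit scheme yields entropy solutions (Demoulini, Stuart and Tzavaras [10]). These theories do not cover the sign function.

Our proofs borrow several ideas. Proposition 1 below is a localized relative energy argument in the spirit of Dafermos [9], with a Lyapunov function shaped like those of [3, 15]. Formula (4) is analogous to the projection formula for sticky particles [6, 13]. The curve $\tau\mapsto\operatorname{prox}_{\tau J}(u_0)$ is known to be the gradient flow of $J$ in dimension one [8].

Existence and uniqueness for the second order total variation flow in the plane are asserted in [11]. At the end of Section 3 we show that the two assertions cannot both hold.

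We do not identify the limit of FISTA for general signals, nor for images that depend on two variables. Section 2 collects the estimates, and Sections 3 to 5 contain the proofs.

## 2. Preliminaries

Primes denote derivatives in $x$, except for functions of $\tau$ alone. Since $J$ is one-homogeneous, the elements of $\partial J(u)$ are the functions $-\sigma'$ with

$$\sigma\in H_0^1(0,1),\qquad|\sigma|\le1,\qquad\sigma\,Du=|Du|.\tag{6}$$

In particular, $u$ is nonincreasing on any interval where $\sigma<1$. An integration by parts also gives

$$\Big|\int_0^xu-x\int_0^1u\Big|\le\frac14J(u).\tag{7}$$

We use the chain rule of [7, Lemma 3.3]. Let $G$ be proper, convex and lower semicontinuous, let $u$ be a Lipschitz curve, and let $g\in L^1(0,T;H)$ satisfy $g\in\partial G(u)$ almost everywhere. Then $G(u)$ is absolutely continuous on $[0,T]$, with derivative $\langle g,\dot u\rangle$. The statement in [7] takes $g,\dot u\in L^2$, but its proof, by Moreau regularization and dominated convergence, only needs $\|g\|\,\|\dot u\|\in L^1$. This gives (3).

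The standard descent inequality for a forward-backward step, with comparison point $u_n$, reads

$$D_{n+1}-D_n\ge\frac{1-Lh^2}{2h^2}\|u_{n+1}-y_n\|^2.\tag{8}$$

Hence $D_n$ is nonnegative and nondecreasing, and $F(u_n)+\frac12\|v_n\|^2\le F(u_0)$.

**Notations.** We write $\gamma=b/t$, so that $\ddot\tau+\gamma\dot\tau=1$. The discrete analogue of $\tau$ is

$$\tau_n=\frac{h^2\,n(n+2b+1)}{2(b+1)},\qquad\Delta_n=\tau_n-\tau_{n-1}=\frac{h^2(n+b)}{b+1},\qquad\Delta_{n+1}=a_n\Delta_n+h^2 .$$

For $n\ge1$ we have $\tau(t_n)<\tau_n\le t_n^2$ and $\tau_{n-1}/\tau_n\ge\frac{n-1}{n+1}$.

Let $\mathcal C_M$ be the set of $M$-Lipschitz functions bounded by $M$. It is convex and compact in $H$. By (3) and (8), there is $M$, independent of $h$, such that $\nabla f(u(t))$ and $\nabla f(y_n)$ belong to $\mathcal C_M$ for $t,t_n\le1$. When $f\neq0$ we only consider such times. When $f=0$ we take $M=0$.

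We separate the effect of $f$ from that of $J$. Given a solution $u$, or the iterates $u_n$, define $w$ and $w_n$, starting at rest from $u_0$, by

$$\ddot w+\gamma\dot w=-\nabla f(u),\qquad w_{n+1}-w_n=a_n(w_n-w_{n-1})-h^2\nabla f(y_n).$$

The quotients below are weighted averages of values of $-\nabla f$, so

$$\dot w/\dot\tau\in\mathcal C_M,\qquad(w_n-w_{n-1})/\Delta_n\in\mathcal C_M.\tag{9}$$

The differences $d=u-w$ and $d_n=u_n-w_n$ start at rest from $0$ and satisfy

$$\ddot d+\gamma\dot d=\sigma',\qquad d_{n+1}-d_n=a_n(d_n-d_{n-1})+h^2\sigma_{n+1}',\tag{10}$$

where $\sigma(t)$ and $\sigma_{n+1}$ satisfy (6) for $u(t)$ and $u_{n+1}$. Here $\sigma'\in L^1(0,T;H)$. Finally we set $z_n=y_n-h^2\nabla f(y_n)$, so that $u_{n+1}-z_n=h^2\sigma_{n+1}'$.

**Lemma 1.** *Let $X_0$ be fixed and $X_{n+1}-X_n=a_n(X_n-X_{n-1})+h^2g_n$, with $g_n$ in a fixed compact convex subset $\mathcal C$ of a Hilbert space. Along a subsequence of any sequence $h\to0$, the $X_n$ and their difference quotients converge locally uniformly to a curve $X$ and to $\dot X$. Moreover $\dot X=O(t)$ and $\ddot X+\gamma\dot X=g$, where $g$ is the weak limit of the $g_n$.*

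*Proof.* By induction, $(X_n-X_{n-1})/\Delta_n\in\mathcal C$. Since $(1-a_n)\Delta_n\le h^2$, the second differences are $O(h^2)$. The Arzelà–Ascoli theorem applies, and $(1-a_n)/h\to\gamma$ locally uniformly on $t>0$. ∎

**Lemma 2.** *Let $n\geq1$, let $g\ge0$ be integrable on $[0,\tau_{n+1}]$, and let $\bar g_n$ be its mean on $[\tau_{n-1},\tau_n]$. Then*

$$\int_{\tau_n}^{\tau_{n+1}}g-a_n\int_{\tau_{n-1}}^{\tau_n}g=\frac{h^2}{b+1}\big((n+1+b)\bar g_{n+1}-n\bar g_n\big).$$

*If $\tau^\theta g(\tau)$ is nondecreasing for some $\theta>0$, then $\bar g_{n+1}\ge\big(\frac{n-1}{n+1}\big)^\theta\bar g_n$.*

*Proof.* The identity follows from the values of $\Delta_n$ and $a_n$. The increasing affine map of $[\tau_{n-1},\tau_n]$ onto $[\tau_n,\tau_{n+1}]$ sends $\tau$ to a point $\tilde\tau$ with $\tau/\tilde\tau\ge\frac{n-1}{n+1}$. This gives the inequality. ∎

The next lemma measures the cost of eroding a slope in one proximal step.

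**Lemma 3.** *Let $u=\operatorname{prox}_{h^2J}(z)=z+h^2\sigma'$, where $z$ is nondecreasing with slope $c$ at resolution $\eta$ on $I$. Then $I'=I\cap\{\sigma=1\}$ is an interval, possibly empty, and*

$$\|u-z\|^2\ge\frac{c^2}{12}\big(|I|-|I'|-2\eta\big)_+^3 .$$

*Proof.* Set $p=1-\sigma\ge0$, so that $h^2p'=z-u$. On a component of $I\cap\{p>0\}$ the function $u$ is nonincreasing. Hence $p$ is convex there, and $h^2p'$ has slope $c$ at resolution $\eta$. A positive convex function cannot vanish at both ends of an interval. So no component has both ends in $I$, and $I'$ is an interval.

Suppose $I'\neq\emptyset$. On a component $(x_1,x_1+\delta_1)$ to the right of $I'$ we have $p'(x_1^+)\ge0$, and therefore $h^2p'(x)\ge c(x-x_1-\eta)_+$. This component contributes at least $c^2(\delta_1-\eta)_+^3/3$ to $\|u-z\|^2$. The same holds for the left component, of length $\delta_2$.

If $I'=\emptyset$, split $I$ into a left part where $p'\le0$ and a right part where $p'\ge0$. The same two bounds hold. In both cases $\delta_1+\delta_2=|I|-|I'|$, and convexity of $s\mapsto s_+^3$ concludes the proof. ∎

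We now show that a solution of (1) cannot erode a slope at all. Fix $I=(x_0-\delta,x_0+\delta)\subset(0,1)$ and $0<\varepsilon<\delta$. Define

$$\psi=e^{-|x-x_0|/\varepsilon},\qquad\varphi=\psi-e^{-\delta/\varepsilon}\qquad\text{on }I,$$

and extend both functions by zero.

**Lemma 4.** *Let $p\in H^1(0,1)$ be nonnegative, and set $X=\int\psi p$ and $Q=\int\psi p^2$. Then*

$$Q\le3\sqrt\varepsilon\,\|p'\|\,X+9X^2/\varepsilon .$$

*Proof.* On an interval of length $\varepsilon$, the oscillation of $p$ is at most $\omega=\sqrt\varepsilon\|p'\|$.

If $|x-x_0|\ge\varepsilon$, let $\tilde x$ be $x$ shifted by $\varepsilon$ towards $x_0$. Then $p(x)^2\le p(x)p(\tilde x)+\omega p(x)$ and $\psi(x)=e^{-1}\psi(\tilde x)$. By the Cauchy–Schwarz inequality, the integral of $\psi(x)p(x)p(\tilde x)$ over these points is at most $e^{-1/2}Q$.

If $|x-x_0|<\varepsilon$, compare $p(x)$ with the mean of $p$ on $(x_0-\varepsilon,x_0)$ or on $(x_0,x_0+\varepsilon)$. This gives $p(x)\le eX/\varepsilon+\omega$.

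Altogether $(1-e^{-1/2})Q\le\omega X+eX^2/\varepsilon$, which implies the claim. ∎

Let $u$ be a solution of (1) on $[0,T]$ and set $p=1-\sigma$. Consider

$$G(y)=\sup\big\{\langle(\varphi q)',y\rangle:\ q\in H^1(0,1),\ 0\le q\le2\big\}.$$

This function is nonnegative, convex and lower semicontinuous on $H$. On $BV$ it equals $2\int\varphi\,d(Dy)^-$. By (6), the supremum at $y=u(t)$ is attained for $q=p(t)$, so $(\varphi p)'\in\partial G(u)$. For $\lambda\geq1$ we set $\zeta=\dot d+\lambda d$ and define the Lyapunov function

$$\mathcal E=G(u)+\frac12\int\varphi\,\zeta^2+\frac{\lambda(\lambda+\gamma)}2\int\varphi\,d^2 .$$

**Lemma 5.** *For almost every $t$,*

$$\dot{\mathcal E}\le\lambda\int\varphi\zeta^2+\int\varphi'p\,\zeta-\int\varphi p\;D(\lambda w+\dot w).$$

*Proof.* The chain rule gives

$$\frac d{dt}G(u)=\langle(\varphi p)',\dot d\rangle-\int\varphi p\,D\dot w .$$

By (10), $\dot\zeta=-p'+(\lambda-\gamma)\dot d$. Moreover, since $\langle(\varphi p)',u\rangle=G(u)$,

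$$-\int\varphi p'd=\int\varphi'p\,d-G(u)-\int\varphi p\,Dw .$$

Adding these contributions,

$$\dot{\mathcal E}=\int\varphi'p\,\zeta-\lambda G(u)-\int\varphi p\,D(\lambda w+\dot w)+\int\varphi\Big((\lambda-\gamma)\dot d^2+2\lambda^2d\,\dot d+\frac{\lambda\dot\gamma}2d^2\Big).$$

The last bracket is at most $\lambda\zeta^2$, because $\gamma\ge0$ and $\dot\gamma\le0$. ∎

**Proposition 1.** *Suppose $Du_0\ge c\,dx$ on $I$, with $c>0$ and $M\tau(T)\le c/2$. Then $\sigma(t)=1$ on $I$ for almost every $t\le T$, and $u(t)=w(t)$ on $I$ for every $t\le T$.*

*Proof.* Take $\lambda=\varepsilon^{-3/4}$ with $\varepsilon$ small. The constants below do not depend on $\varepsilon$. Since $G(u_0)=0$ and $\|d(t)\|=o(t)$, the function $\mathcal E$ is continuous on $[0,T]$ with $\mathcal E(0)=0$. Choose $C_0\ge1$ such that $\|\zeta\|\le C_0\lambda$, and set

$$Y=2\mathcal E+C_0^2\lambda^2e^{-\delta/\varepsilon},\qquad\text{so that}\qquad\int\psi\zeta^2\le Y .$$

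By (9), $D(\lambda w+\dot w)\ge(\lambda c/2-M\dot\tau)\,dx\ge\frac38\lambda c\,dx$ on $I$. Also $\int\varphi p\ge X-2e^{-\delta/\varepsilon}$. Since $|\varphi'|=\psi/\varepsilon$, Lemma 4 and Young's inequality give

$$\int\varphi'p\,\zeta\le\frac{\sqrt{QY}}\varepsilon\le\frac{\lambda c}8X+\frac{6\|\sigma'\|}{\lambda c\,\varepsilon^{3/2}}\,Y+\frac{3\sqrt Y}{\varepsilon^{3/2}}\,X .$$

As long as

$$\sqrt Y\le\lambda c\,\varepsilon^{3/2}/24,\tag{11}$$

the last term is at most $\lambda cX/8$, and Lemma 5 yields

$$\dot Y+\frac{\lambda c}4X\le C\varepsilon^{-3/4}\big(1+\|\sigma'\|\big)Y .$$

Since $\|\sigma'\|\in L^1(0,T)$, Gronwall's lemma gives

$$Y(t)+\frac{\lambda c}4\int_0^tX\le C_0^2\,\varepsilon^{-3/2}\exp\Big(-\frac\delta\varepsilon+C'\varepsilon^{-3/4}\Big).\tag{12}$$

The right-hand side is exponentially small in $1/\varepsilon$. By continuity, (11) and (12) therefore hold on all of $[0,T]$ when $\varepsilon$ is small. For $\delta'<\delta$ we deduce

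$$\int_0^T\!\!\int_{|x-x_0|<\delta'}p\ \le\ e^{\delta'/\varepsilon}\int_0^TX\ \longrightarrow\ 0\qquad(\varepsilon\to0).$$

So $p(t)=0$ on $I$ for almost every $t$, and then $d=0$ on $I$ by (10). ∎

Lemma 3 and Proposition 1 have symmetric versions for decreasing slopes, with $\sigma=-1$.

## 3. Proof of Theorems 1 and 2

Under (A), set $\mathrm s(x)=\operatorname{sign}u_0'(x)$ at the points of $(0,1)$ where $u_0'\ne0$, and $\mathrm s(0)=\mathrm s(1)=0$. There are $x_1<x_2$, at which $\mathrm s$ is defined, such that

$$\mathrm s(x_1)\ne\mathrm s(x_2)\qquad\text{and}\qquad12M(b+1)(x_2-x_1)<1.\tag{13}$$

Indeed, near a strict local extremum such points can be taken arbitrarily close to each other. If $f=0$, then $M=0$ and we may take $x_1=0$.

Set $O_t=\{x\in(0,1):|u_0'(x)|>2M\tau(t)\}$. We have

$$\int_{O_t}\big(|u_0'|-M\tau(t)\big)\ge J(u_0)-2M\tau(t).\tag{14}$$

In the first point of each theorem we may decrease $T$. We therefore assume there that $T\le1$ and $x_1,x_2\in O_T\cup\{0,1\}$.

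**Theorem 2, first point.** Let $u$ be a solution. Proposition 1 on $[0,t]$ shows that $u(t)=w(t)$ on $O_t$. By (9) and (14), $J(u(t))\ge J(u_0)-2M\tau(t)$. On the other hand,

$$\frac d{dt}\Big(\frac12\|\dot d\|^2+J(u)\Big)=-\gamma\|\dot d\|^2+\int\sigma\,\dot w'\le M\dot\tau .$$

Hence $\|\dot d(t)\|^2\le6M\tau(t)$, and

$$\|d(T)\|\le T\sqrt{6M\tau(T)}=\tau(T)\sqrt{12M(b+1)}.\tag{15}$$

Proposition 1 also gives $\sigma(t,x_i)=\mathrm s(x_i)$ for almost every $t\le T$. Integrating (10) over $(x_1,x_2)$, we get

$$\tau(T)\le\tau(T)\,|\mathrm s(x_2)-\mathrm s(x_1)|=\Big|\int_{x_1}^{x_2}d(T)\Big|\le\sqrt{x_2-x_1}\;\|d(T)\| .$$

This contradicts (13) and (15).

**Theorem 2, second point.** Let $x$ belong to the interval. Proposition 1 and (10) give $|\int_0^x(u(T)-u_0)|=\tau(T)$. The mean of $u$ is constant, and $J(u(T))\le J(u_0)$. By (7), $\tau(T)\le J(u_0)/2$, that is $T^2\le(b+1)J(u_0)$. ∎

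**Theorem 1.** Suppose that $w_1,\dots,w_N$ are nondecreasing with slope $c$ at resolution $\eta$ on $I$. Set $I_0=I$, and let $I_{n+1}$ be the interior of $I_n\cap\{\sigma_{n+1}=1\}$. By (10), $u_k=w_k$ on $I_n$ for all $k\le n$, so $z_n=w_{n+1}$ on $I_n$. Lemma 3 thus applies at each step. The $I_n$ are nested intervals, and Jensen's inequality gives

$$\frac1{h^2}\sum_{n<N}\|u_{n+1}-z_n\|^2\ge\frac{c^2\big(|I|-|I_N|-2N\eta\big)_+^3}{12\,t_N^2}.\tag{16}$$

The same holds for decreasing slopes.

For the second point, $w_n=u_0$ and $z_n=y_n$. If $I_N$ contained a point $x$, then (10) and (7) would give

$$\tau_N=\Big|\int_0^x(u_N-u_0)\Big|\le\frac12J(u_0)\le\tau(t_N),$$

which is false. So $I_N=\emptyset$, and the claim follows from (8) and (16).

For the first point, let $N=\lfloor T/h\rfloor$ and suppose that $D_N\to0$ along a sequence $h\to0$. By (8) and $\|z_n-y_n\|\le Mh^2$, the left-hand side of (16) tends to $0$.

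Let $I$ be an interval with closure in $O_T$. By (9), for small $h$ the $w_n$ with $n\le N$ have a fixed slope at resolution $0$ on $I$. Hence $|I|-|I_N|\to0$. This has two consequences:

- For small $h$, $\sigma_n(x_i)=\mathrm s(x_i)$ for $1\le n\le N$.
- Exhausting $O_T$ by finite unions of such intervals and using (14), we have $\min_{n\le N}J(u_n)\ge J(u_0)-2M\tau(T)-o(1)$.

Now take the scalar product of (10) with $d_{n+1}-d_n$. Since $-\sigma_{n+1}'\in\partial J(u_{n+1})$, we obtain with (9)

$$\frac{\|d_{n+1}-d_n\|^2-\|d_n-d_{n-1}\|^2}{2h^2}\le J(u_n)-J(u_{n+1})+M\Delta_{n+1}.$$

So $\|d_n-d_{n-1}\|^2\le h^2(6M\tau(T)+o(1))$, and $d_N$ satisfies the bound (15) up to $o(1)$. But $|\int_{x_1}^{x_2}d_N|\ge\tau_N\to\tau(T)$. This contradicts (13). ∎

**The Corollary.** If $u_0$ is not a step function, it has a slope at resolution $0$ on some interval. Then (ii) and (iii) fail, by the second points of Theorems 2 and 1.

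Suppose that $u_0$ is a step function, and let $V$ be the finite-dimensional space of step functions on the same partition. The orthogonal projection on $V$ does not increase $J$, so the iterates stay in $V$. On $V$ we have $\|\sigma_n'\|^2\le J(\sigma_n')\le C\|\sigma_n'\|$, so Lemma 1 applies to $u_n$. Every limit solves (1), since the graph of $\partial J$ is strongly-weakly closed in $L^2(0,T;H)$. Finally $D_{\lfloor T/h\rfloor}$ converges to the left-hand side of (3), which is $0$. ∎

**Remark.** For $f=0$, the proof of the first point of Theorem 2 is unchanged if $\gamma$ is a nonnegative constant, or equals $b/(t_0+t)$ with $t_0>0$. One defines $\tau$ by $\ddot\tau+\gamma\dot\tau=1$ and $\tau(0)=\dot\tau(0)=0$.

Theorems 2.1 and 2.2 of the preprint [11] concern constant friction on planar Lipschitz domains. They state the existence and uniqueness of a solution starting at rest from any $u_0\in\operatorname{dom}\partial J$, and the solution constructed there has bounded acceleration.

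Let $u_0$ depend only on the first variable, and be $C^1$, nondecreasing, not constant, and constant near $0$ and $1$. It belongs to $\operatorname{dom}\partial J$. A solution on $(0,1)\times(0,1/k)$ extends by even reflections to a solution on the unit square. By uniqueness, the solution on the square would be $2/k$-periodic in the second variable for every $k$, hence independent of it. It would then solve the one-dimensional problem, which is impossible.

## 4. Proof of Theorem 3

We prove that there is $T>0$ such that, for every $h$,

$$u_n=\operatorname{prox}_{\tau_nJ}(w_n)\qquad\text{whenever }t_n\le T.\tag{17}$$

Let $\tau\mapsto w^\tau$ be the piecewise affine curve with $w^{\tau_n}=w_n$. By (9), $\partial_\tau w^\tau\in\mathcal C_M$. All asymptotic statements in the next paragraph are for $\tau\to0$, uniformly in $h$.

**The plateaus.** The critical points of $u_0$ are finitely many, and are alternately maxima and minima. Consider an interior maximum $x_*$, with $u_0''(x_*)=-k$, and a small fixed interval $U$ around it. Define the level $\mu(\tau)$ by

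$$\int_U\big(w^\tau-\mu(\tau)\big)_+=2\tau,\qquad\mu(0)=u_0(x_*).$$

Since $|w^\tau-u_0|\le M\tau$, the depth $u_0(x_*)-\mu(\tau)$ is of order $\tau^{2/3}$. Since $|(w^\tau-u_0)'|\le M\tau$, the function $w^\tau$ is strictly monotone on each side of $x_*$ in $U$, outside an interval of length $O(\tau)$. On that interval it exceeds $\mu(\tau)$. Hence $P(\tau)=U\cap\{w^\tau>\mu(\tau)\}$ is an interval $(\alpha,\beta)$. By Taylor's formula, its length $\ell$ satisfies

$$x_*-\alpha\sim\beta-x_*\sim\ell/2,\qquad k\ell^3\sim24\,\tau .$$

Differentiating the definition of $\mu$ between the nodes $\tau_n$, we find

$$-\mu'(\tau)=\frac2{\ell(\tau)}-\frac1{\ell(\tau)}\int_{P(\tau)}\partial_\tau w^\tau.\tag{18}$$

Thus, near the ends of $P(\tau)$, the function $w^\tau-\mu(\tau)$ has $\tau$-derivative $\sim2/\ell$ and $x$-derivative $\sim\pm k\ell/2$. It follows that $\alpha$ and $\beta$ are locally Lipschitz for $\tau>0$, with $-\alpha'\sim\beta'\sim4/(k\ell^2)$. So $P(\tau)$ increases and $\tau\ell'/\ell\to1/3$.

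Fix $\theta=0.35$, so that $\theta>1/3$ and $3^{1-\theta}>2$. If $T$ is small enough, $\tau^\theta/\ell(\tau)$ is nondecreasing for $\tau\le T^2$.

**A positivity property.** Set $\mu_n=\mu(\tau_n)$ and $e_n=(w_n-\mu_n)_+\mathbf 1_U$, so that $e_0=0$. We claim that, for small $T$,

$$\pi_n:=e_{n+1}-(1+a_n)e_n+a_ne_{n-1}\ge0\qquad\text{if }t_{n+1}\le T.\tag{19}$$

This is clear for $n=0$, and outside $P(\tau_n)$. On $P(\tau_n)$, use $e_{n-1}\ge w_{n-1}-\mu_{n-1}$ and the recursion for $w_n$ to get

$$\pi_n\ge(\mu_n-\mu_{n+1})-a_n(\mu_{n-1}-\mu_n)-Mh^2 .$$

By (18), $\mu_{n-1}-\mu_n=2\int_{\tau_{n-1}}^{\tau_n}d\tau/\ell-\nu_n$. Here $\nu_n$ is the average, over $\tau\in[\tau_{n-1},\tau_n]$, of the mean of $w_n-w_{n-1}$ on $P(\tau)$.

The means of a $1$-Lipschitz function on two nested intervals differ by at most the difference of their lengths. Moreover $\ell(\tau_{n-1})/\ell(\tau_{n+1})\ge\tau_{n-1}/\tau_{n+1}\ge1-4/n$. Since $a_n\Delta_n\le nh^2$ and $\ell\le1$, we obtain

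$$|\nu_{n+1}-a_n\nu_n|\le Mh^2+a_n\Delta_nM\big(\ell(\tau_{n+1})-\ell(\tau_{n-1})\big)\le5Mh^2 .$$

Hence, on $P(\tau_n)$,

$$\pi_n\ge2B_n-6Mh^2,\qquad B_n:=\int_{\tau_n}^{\tau_{n+1}}\frac{d\tau}\ell-a_n\int_{\tau_{n-1}}^{\tau_n}\frac{d\tau}\ell .$$

We now show that

$$B_n\ge\frac{3^{1-\theta}-2}{b+1}\cdot\frac{h^2}{\ell(\tau_n)}.\tag{20}$$

For $n\ge2$, Lemma 2 with $g=1/\ell$ gives

$$B_n\ge\frac{h^2\,\bar g_n}{b+1}\big((n-1)^\theta(n+1)^{1-\theta}-n\big).$$

The derivative of the bracket with respect to $n$ is nonnegative, by the weighted arithmetic-geometric mean inequality. So the bracket is at least $3^{1-\theta}-2$. Since $\bar g_n\ge1/\ell(\tau_n)$, (20) follows.

For $n=1$ we have $\tau_1=h^2$ and $\tau_2=(2+a_1)h^2$. Comparing $1/\ell(\tau)$ with $(\tau_1/\tau)^\theta/\ell(\tau_1)$ on both sides of $\tau_1$, we get

$$B_1\ge\frac{h^2}{\ell(\tau_1)}\cdot\frac{(2+a_1)^{1-\theta}-1-a_1}{1-\theta}.$$

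The numerator decreases in $a_1\in[0,1]$, so (20) holds again.

As $\ell(\tau_n)=O(T^{2/3})$, (20) implies (19) for small $T$.

**Identification of the iterates.** Minima are treated in the same way, with opposite signs. At $0$ and $1$ we first extend all functions by even reflection, which halves the masses inside $(0,1)$.

Let $\tilde u_n$ be $w_n$ cut at all these levels. Thus $\tilde u_n=w_n-\sum\pm e_n$, with the sign $+$ at maxima. This function is constant on the plateaus, and elsewhere its derivative has the sign of $u_0'$.

Suppose that $u_j=\tilde u_j$ for $j\le n$. Then $z_n-\tilde u_{n+1}=\sum\pm\pi_n$. Each $\pi_n$ is nonnegative and is supported in a plateau of $\tilde u_{n+1}$. Its mass is $2(\Delta_{n+1}-a_n\Delta_n)=2h^2$, or $h^2$ at an end point.

Define $\sigma$ by $h^2\sigma'=\tilde u_{n+1}-z_n$ and $\sigma(0)=0$. It is monotone on each plateau, equals $\operatorname{sign}u_0'$ between the plateaus, and vanishes at $1$. So it satisfies (6) for $\tilde u_{n+1}$, and $u_{n+1}=\tilde u_{n+1}$. The same verification with $e_n$ and $\tau_n$ in place of $\pi_n$ and $h^2$ shows that $\tilde u_n=\operatorname{prox}_{\tau_nJ}(w_n)$. This proves (17).

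**Passage to the limit.** Apply Lemma 1 to $w_n$. We have $\|y_n-u_n\|=O(h)$, and $(\tau,w)\mapsto\operatorname{prox}_{\tau J}(w)$ is continuous. So by (17) every limit solves (4).

The map $w\mapsto\nabla f(\operatorname{prox}_{\tau J}(w))$ is $L$-Lipschitz, and $\dot w(t)=-\int_0^t(s/t)^b\,\nabla f(u(s))\,ds$. Gronwall's lemma shows that (4) has only one solution. Hence the whole family converges. ∎

## 5. Proof of Theorem 4

**Before $T_*$.** For $0<\tau\le A$, define $\alpha(\tau)\le m\le\beta(\tau)$ by

$$\int_0^\alpha s\,u_0'(s)\,ds=\int_\beta^1(1-s)\,u_0'(s)\,ds=\tau .$$

Then $\alpha(A)=\beta(A)=m$. Let $R_\tau$ be $u_0$ truncated at the levels $u_0(\alpha)$ and $u_0(\beta)$. Differentiating these levels in $\tau$, we find

$$R_\tau=u_0+\int_0^\tau(S^\xi)'\,d\xi,\qquad S^\tau(x)=\min\Big(\frac x{\alpha(\tau)},\ 1,\ \frac{1-x}{1-\beta(\tau)}\Big).$$

For $\xi\le\tau$, the function $S^\xi$ equals $1$ on the support of $DR_\tau$. By (6), $R_\tau=\operatorname{prox}_{\tau J}(u_0)$.

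For each $x$, the value $S^\tau(x)\in[0,1]$ is nonincreasing in $\tau$. By (5), $\tau\alpha'/\alpha=\tau/(\alpha^2u_0'(\alpha))\le b+1$, and the same bound holds for $1-\beta$. Hence $\tau^{b+1}S^\tau(x)$ is nondecreasing in $\tau$.

Suppose $\tau_{n+1}\le A$. By Lemma 2, and trivially for $n=0$,

$$R_{\tau_{n+1}}-R_{\tau_n}-a_n(R_{\tau_n}-R_{\tau_{n-1}})=h^2\sigma',\qquad\sigma=\frac{(n+1+b)\bar S_{n+1}-n\bar S_n}{b+1}.$$

We have $\sigma\le\bar S_{n+1}\le1$, and $\sigma=1$ on the support of $DR_{\tau_{n+1}}$. The bound $\sigma\ge-1$ is clear if $n\le b+1$. If $n>b+1$, Lemma 2 and the convexity of $\operatorname{artanh}$ on $[0,1)$ give

$$\bar S_{n+1}\ge\Big(\frac{n-1}{n+1}\Big)^{b+1}\bar S_n\ge\frac{n-b-1}{n+b+1}\,\bar S_n ,$$

so $\sigma\ge-\bar S_n\ge-1$. Thus (6) holds, and by induction

$$u_n=R_{\tau_n}\qquad\text{as long as }\tau_n\le A.\tag{21}$$

This gives the convergence on $[0,T_*]$. If $N$ is the last index with $\tau_N\le A$, it also gives, as $h\to0$,

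$$t_N\to T_*,\qquad J(u_N)\to0,\qquad u_N\to0\quad\text{and}\quad v_N\to-\dot\tau(T_*)\chi\quad\text{in }H.\tag{22}$$

**After $T_*$.** We have $r=A-\tau$ on $[0,T_*]$. The energy $\frac12\dot r^2+|r|$ has derivative $-\gamma\dot r^2$, so it never vanishes. Hence the zeros of $r$ are simple, and $r$ is unique.

Set $K=\|\chi\|^2=J(\chi)$. Since $\chi=-(S^A)'$, we have $\pm\chi\in\partial J(0)$. Write

$$u_n=\rho_n\chi+q_n,\qquad q_n\perp\chi,$$

and denote the difference quotients by $\dot\rho_n$ and $\dot q_n$. With $s_n=\sigma_n(m)\in[-1,1]$, we have $\langle-\sigma_n',\chi\rangle=Ks_n$, and therefore $\dot\rho_{n+1}=a_n\dot\rho_n-hs_{n+1}$.

By Lemma 1, along a subsequence, $\rho_n$ and $\dot\rho_n$ converge locally uniformly to $\rho$ and $\dot\rho$, where

$$\ddot\rho+\gamma\dot\rho=-s,\qquad|s|\le1 .$$

Since $\rho_0=A$ and $s_n=1$ for $n\le N$, we have $\rho=r$ on $[0,T_*]$. Define the transverse energy

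$$W_n=\frac12\|\dot q_n\|^2+J(u_n)-K|\rho_n|\ \ge\ \frac12\|\dot q_n\|^2,\qquad W(t)=\limsup_{h\to0}\ \max_{t_N\le t_n\le t}W_n<\infty .$$

We need two estimates. By (8), the total energy $W_n+K(\frac12\dot\rho_n^2+|\rho_n|)$ decreases at each step by at least $\frac K2(1-a_n^2)\dot\rho_n^2$. Also $W_N\to0$ by (22). Summing and passing to the limit, we get

$$W(t)\le K\max_{T_*\le t'\le t}\int_{T_*}^{t'}(s-\operatorname{sign}\rho)\,\dot\rho.\tag{23}$$

The second estimate uses the one-homogeneity of $J$. On the one hand,

$$\langle-\sigma_{n+1}',q_{n+1}\rangle=J(u_{n+1})-Ks_{n+1}\rho_{n+1}\ge K\big(|\rho_{n+1}|-s_{n+1}\rho_{n+1}\big).$$

On the other hand, the scheme gives

$$h\langle-\sigma_{n+1}',q_{n+1}\rangle=\langle\dot q_n,q_n\rangle-\langle\dot q_{n+1},q_{n+1}\rangle+h\langle\dot q_n,\dot q_{n+1}\rangle-(1-a_n)\langle\dot q_n,q_{n+1}\rangle .$$

Suppose that $W(\bar t)=0$ for some $\bar t\ge T_*$, and let $\bar t<t\le\bar t+1$. For $t_n\in[\bar t,t]$ we have $\|\dot q_n\|\le\sqrt{2W(t)}+o(1)$ and $\|q_n\|\le(t-\bar t)\sqrt{2W(t)}+o(1)$. Summing the two relations above, we obtain

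$$\int_{\bar t}^t\big(|\rho|-s\rho\big)\le C\,(t-\bar t)\,W(t).\tag{24}$$

Now let $\bar t\ge T_*$ be the largest time such that $s\rho=|\rho|$ almost everywhere on $[0,\bar t]$, and suppose that it is finite. Then $\rho=r$ on $[0,\bar t]$, and $W(\bar t)=0$ by (23). There are two cases.

1. If $r(\bar t)=0$, then $\dot r(\bar t)\ne0$, so $\rho\dot\rho>0$ just after $\bar t$. The integrand in (23) is nonpositive there, and $W(t)=0$ for $t$ close to $\bar t$.
2. If $r(\bar t)\ne0$, the integrand in (23) is at most a constant times $|\rho|-s\rho$ near $\bar t$. By (24), $W(t)\le C'(t-\bar t)W(t)$. Again $W(t)=0$ for $t$ close to $\bar t$.

In both cases (24) gives $s\rho=|\rho|$ slightly beyond $\bar t$, which is a contradiction. Hence $\rho=r$ and $W=0$ for all times. So $q_n\to0$, and $u_n\to r\chi$ locally uniformly on $[T_*,+\infty)$. The limit does not depend on the subsequence.

**The decay.** For $t\ge T_*$ we have $J(u(t))=K|r(t)|$. Proposition 1 of [3] (see also [1]) states that, for $b\le3$, a solution of the scalar inclusion with $r(t_0)\ne0$ at some $t_0>0$ satisfies $0<\limsup_{t\to\infty}t^{2b/3}|r(t)|<\infty$. We apply it with any $t_0\in(0,T_*)$. ∎
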